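# SORTING WITHOUT TRANSITIVITY: COMPARATOR NETWORKS BUILT FROM SYMMETRIC TOURNAMENT PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *symmetric tournament pair* consists of two operations which return the winner and the loser of a comparison that need not be transitive. Such pairs generalise the operations min and max in the definition of submodularity. The operations min and max can also be wired together to sort, and we ask whether a tournament pair can do the same: is there a fixed network of comparisons whose output does not depend on the order of its inputs?

We determine exactly how far this is possible. For any multiset of vertices of a finite tournament, the least number of outputs that a comparator network can have on its arrangements is a product of orders of automorphism groups, one for each prime node of the modular decomposition. No multimorphism of the associated class of cost functions has fewer outputs. For each $m$, a single network on $m$ wires, of size $2^{O(m^2)}$, attains this number for all tournaments at once. It computes a canonical form for simple tournaments, and for almost all tournaments on $m$ vertices it produces a ranking which is independent of the seeding. For a fixed tournament, polynomially many comparators suffice.

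**Keywords:** tournament operation, multimorphism, sorting network, modular decomposition, uncrossing, valued constraint satisfaction.

## 1 Introduction

This paper concerns the **symmetric tournament pairs** of Cohen, Cooper and Jeavons [4]. Those authors proved that cost functions having such a pair as a multimorphism can be minimised in polynomial time, and the pairs later became one of the two ingredients in the classification of conservative valued constraint languages [10].

The basic example is $\langle\min,\max\rangle$ on a totally ordered set. It has a property which underlies many arguments about submodular functions: applied repeatedly, according to a fixed schedule, it sorts any list. The result depends only on which values were present, and not on the order in which they arrived. Such schedules are the **sorting networks** [8].

The same schedules can be run with any symmetric tournament pair. One may think of players occupying numbered slots. Each match is between two prescribed slots, and sends the winner to one and the loser to the other. Nothing is remembered except who occupies which slot, and nobody can be copied. When the results of the matches contain cycles, can the final ranking still be made independent of the seeding?

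We show that it can, apart from one obstruction, which is visible in the modular decomposition. We attach a **symmetry number** $\rho$ to each multiset of players and prove that it is exactly the least possible number of final rankings (Theorem 5.2). One schedule achieves this minimum for every tournament, so the designer needs no knowledge of the players (Theorem 5.3). For a fixed tournament, with repeated entries allowed, a schedule of polynomial length can be constructed in polynomial time (Theorem 5.4).

We know of no earlier result of this kind, even for the three-element cycle. The closest work is that of Kolmogorov, Thapper and Živný [9]. They showed, by composing maps on tuples, that a finite-valued language with a symmetric binary fractional polymorphism has symmetric fractional polymorphisms of all arities. They also observed that the three-element cycle prevents this when infinite costs are allowed. Our results measure that failure exactly for symmetric tournament pairs. The total orders constructed in [4] come from inspecting the modular decomposition, and are not computed by the pair itself. Sorting methods have been used to find Hamiltonian paths in tournaments [2], but the path found may depend on the seeding. Voting trees [13] also compose tournament operations, but they may copy their inputs and they return only a winner. Networks are studied as sporting formats in [7].

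Our main tool is a connectivity theorem for bijections between two tournaments (Theorem 4.5), in the spirit of those known for sliding puzzles [5, 15]. It can be viewed as a counterpart, in which tuples cannot be copied, of the fact that a domain-reduced invariant relation between simple tournaments is either complete or a bijection [4, Lemma 7.5]. To pass from two seedings to all seedings we merge them in pairs, which is the standard method for synchronising automata [14].

Section 2 defines comparator networks and relates them to multimorphisms. Section 3 introduces the symmetry number and proves that it is a lower bound. The connectivity theorem occupies Section 4, and in Section 5 we use it to construct the networks. Section 6 contains examples and applications, and Section 7 lists some open questions.

## 2 Multimorphisms and comparator networks

All tournaments in this paper are finite. We write $a\to b$, and say that $a$ **beats** $b$, when there is an arc from $a$ to $b$.

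**Definition 2.1** *The **symmetric tournament pair** of a tournament $D$ is the pair $\langle f,g\rangle$ of idempotent commutative operations on $D$ such that $f(a,b)=a$ and $g(a,b)=b$ whenever $a\to b$.*

**Definition 2.2** *A map $F:D^m\to D^m$ is a **multimorphism** of a cost function $\phi:D^r\to[0,\infty]$ if, for every $m\times r$ matrix over $D$, applying $F$ to each column does not increase the sum of the values of $\phi$ on the rows. The set of cost functions having the multimorphism $(a,b)\mapsto(f(a,b),g(a,b))$ is denoted $\mathrm{Imp}(f,g)$.*

This set contains every unary cost function. It also contains every function which is $0$ on a relation closed under $f$ and $g$, and $\infty$ elsewhere.

**Definition 2.3** *For distinct $i,j\in\{1,\dots,m\}$, the **comparator** $[i:j]$ acts on $x\in D^m$ by replacing $x_i$ with $f(x_i,x_j)$ and $x_j$ with $g(x_i,x_j)$. A **network** on $m$ **wires** is a finite sequence of comparators, and its **size** is their number.*

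A network can be run on any tournament, and it only rearranges its input. (The non-symmetric pairs of [4] do not preserve the multiset of entries, and we do not consider them.)

Let $w$ be a multiset of $m$ elements of $D$. We write $w(a)$ for the multiplicity of $a$, and $w(B)=\sum_{a\in B}w(a)$ for the **weight** of a set $B$. The **support** of $w$ is the subtournament of elements which occur in it. We write $X(w)\subseteq D^m$ for the set of **arrangements** of $w$, and call the elements of $F(X(w))$ the **outputs** of $F$ on $w$. An arrangement of a tournament is a tuple listing each vertex once. A network $N$ **merges** $x$ and $y$ if $N(x)=N(y)$.

**Lemma 2.4**

1. *Every network is a multimorphism of every cost function in $\mathrm{Imp}(f,g)$.*
2. *Adding comparators at the beginning or end of a network does not increase its number of outputs on $w$.*

**Proof:** A comparator changes only two rows of the matrix in Definition 2.2, and does not increase the sum of their costs. For the second part, note that every comparator maps $X(w)$ into itself. ∎

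**Example 2.5** Let $D$ be the cycle $0\to1\to2\to0$. The rotation $a\mapsto a+1$ commutes with every network, so every network on three wires has at least three outputs on $\{0,1,2\}$.

On four wires, the usual sorting network
$$[1:2],\ [3:4],\ [1:3],\ [2:4],\ [2:3]$$
has two outputs on $\{0,0,1,2\}$, namely $(0,1,2,0)$ and $(2,0,0,1)$. Appending $[1:3],[2:4]$ sends both to $(2,0,0,1)$. By rotation, the same happens for the other multisets containing all three values, and inputs with at most two distinct values are sorted as usual. Hence the output of these seven comparators depends only on the multiset of inputs. □

## 3 Modular decomposition and the symmetry number

A vertex $c$ **distinguishes** two other vertices if it beats exactly one of them. A **module** is a nonempty set of vertices no two of which are distinguished by a vertex outside it. Any partition into modules defines a **quotient** tournament. We call a tournament **simple** if it has at least three vertices and its only modules are the singletons and the whole vertex set. A simple tournament is strongly connected.

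We use the following standard facts; see [11] and [4, Section 6].

**Lemma 3.1** *Let $T$ be a tournament with at least two vertices.*

1. *If $T$ is not strongly connected, then its strongly connected components are modules, and their quotient is transitive.*
2. *If $T$ is strongly connected, then its maximal proper modules partition it, and their quotient is simple.*
3. *If $T$ has a partition into modules with a simple quotient, then $T$ is strongly connected and these are its maximal proper modules.*

We call the parts in (1) or (2) the **blocks** of $T$. Dividing each block into its own blocks, and continuing down to singletons, gives the tree of **nodes** known as the modular decomposition. A node is **linear** in case (1) and **prime** in case (2). Every node is a module of $T$.

**Definition 3.2** *Let $w$ be a multiset with support $S$. For each prime node $A$ of $S$, let $G_A$ be the group of permutations of the blocks of $A$ which preserve both the arcs between blocks and the weights of blocks. The **symmetry number** of $w$ is*
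$$\rho(w)=\prod_{A\text{ prime}}|G_A|.$$
*If $w$ contains each vertex of a tournament $T$ once, we write $\rho(T)$.*

**Proposition 3.3** *If $F:D^m\to D^m$ is a multimorphism of every cost function in $\mathrm{Imp}(f,g)$, then $F$ has at least $\rho(w)$ outputs on each multiset $w$ of size $m$.*

**Proof:** Taking $\phi$ to be the indicator function of a single value shows that $F$ does not increase any multiplicity. Hence $F$ maps $X(w)$ into itself.

Fix a numbering $A_1,\dots,A_r$ of the blocks of each prime node $A$ of the support $S$. For $\gamma=(\gamma_A)\in\prod_A G_A$, define an arrangement $x^\gamma$ recursively. List the blocks of a linear node in their transitive order, list the blocks of a prime node $A$ in the order $\gamma_A(A_1),\dots,\gamma_A(A_r)$, and write each singleton $a$ out $w(a)$ times. We show that $F(x^\gamma)\ne F(x^\delta)$ whenever $\gamma\ne\delta$.

Choose a prime node $A$ with $\gamma_A\neq\delta_A$, as close to the root as possible. Partition $S$ into the blocks of $A$ and the maximal nodes disjoint from $A$, and write $\theta(a)$ for the part containing $a$. Extend $\delta_A\gamma_A^{-1}$ to a permutation $\beta$ of all the parts by fixing those outside $A$. Since $A$ is a module, $\beta$ is an automorphism of the quotient. Hence the relation
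$$R=\{(a,b)\in S^2\mid \theta(b)=\beta(\theta(a))\}$$
is closed under $f$ and $g$.

The blocks of each proper ancestor of $A$ are listed in the same order in $x^\gamma$ and $x^\delta$, and $\gamma_A,\delta_A$ preserve weights. So $(x_i^\gamma,x_i^\delta)\in R$ for every $i$. Applying Definition 2.2 to the cost function of $R$ gives $(F(x^\gamma)_i,F(x^\delta)_i)\in R$ for every $i$. Some entry of $F(x^\gamma)$ lies in a part moved by $\beta$, and the two outputs differ in that position. ∎

The arrangements $x^\gamma$ list the support in distinct orders, so $\rho(w)\le |D|!$.

## 4 Uncrossing a matching between two tournaments

In this section we follow two inputs through the same network, keeping track only of which vertices share a wire. Throughout, $T$ and $U$ are tournaments with $n$ vertices each.

**Definition 4.1** *A **matching** is a bijection $\pi:T\to U$. It **crosses** a pair $\{a,b\}$ of vertices of $T$ if it reverses the arc between them. We write $\pi^{ab}$ for the matching obtained by exchanging the images of $a$ and $b$. If $\pi$ crosses $\{a,b\}$, then the passage from $\pi$ to $\pi^{ab}$ is an **uncrossing step**. We write $\pi\rightsquigarrow\sigma$ if $\sigma$ can be reached from $\pi$ in zero or more steps.*

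Arrangements $x$ of $T$ and $y$ of $U$ define the matching $x_i\mapsto y_i$. If it crosses $\{x_i,x_j\}$, then the comparator $[i:j]$ exchanges two entries in exactly one of the arrangements, and so performs the corresponding step. Thus **every sequence of uncrossing steps can be carried out by a network**.

When $T$ and $U$ are both transitive, $\rightsquigarrow$ is the Bruhat order on permutations [3]. When $T$ is strongly connected we shall find that almost all of this order collapses.

**Definition 4.2** *Let $T$ be strongly connected, with $n\ge3$. A matching is **aligned** if it crosses no pair which meets two blocks of $T$, and **opposed** if it crosses every such pair.*

Whether a matching is aligned depends only on the images of the blocks. In particular, a step from an aligned matching leads to another aligned matching.

We shall use the following **reversal principle**. Exactly one of $\pi$ and $\pi^{ab}$ crosses $\{a,b\}$. Therefore reversing all the arcs of $U$ reverses every uncrossing step. It also interchanges aligned and opposed matchings.

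**Lemma 4.3** *Let $T$ be strongly connected, with $n\geq3$.*

1. *If $\pi$ is aligned, then $U$ is strongly connected, and $\pi$ maps the blocks of $T$ onto those of $U$, inducing an isomorphism of the quotients.*
2. *Let $u\in T$ and $y\in U$. Among the matchings with $u\mapsto y$, the proportion which are aligned is at most $1/(n-1)$, and is zero unless $U$ is strongly connected. The same holds for opposed matchings.*

**Proof:** The images of the blocks under an aligned matching are modules with the same simple quotient, so (1) follows from Lemma 3.1(3).

Let $P$ be the union of the blocks of $T$ beaten by the block of $u$. Since the quotient is strongly connected, $P$ is a nonempty proper subset of $T-u$. By (1), every aligned matching with $u\mapsto y$ maps $P$ onto the same set, namely the union of the blocks of $U$ beaten by the block of $y$. The proportion of aligned matchings is therefore at most $1/\binom{n-1}{|P|}\le 1/(n-1)$. The statement for opposed matchings follows by reversal. ∎

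Now suppose that $n\ge4$ and that both $T$ and $T_0=T-v$ are strongly connected. We call a matching $\pi$ **locally aligned** or **locally opposed** if its restriction $T_0\to U-\pi(v)$ is aligned or opposed, respectively. These notions refer to the blocks of $T_0$, which may be quite different from those of $T$.

**Lemma 4.4** *In this situation, if $\pi$ is not aligned, then $\pi\rightsquigarrow\tau$ for some $\tau$ which is not locally aligned.*

**Proof:** Let $\mathcal N$ be the set of matchings which are reachable from $\pi$ and are not aligned. Define an undirected graph $H$ on the vertices of $T$ by joining $a$ and $b$ if some member of $\mathcal N$ crosses $\{a,b\}$.

We claim that if $\{a,b\}$ is an edge of $H$ and $c$ distinguishes $a$ and $b$, then $c$ is joined to $a$ or to $b$. Choose $\tau\in\mathcal N$ crossing $\{a,b\}$. We may assume that $\tau$ crosses neither $\{c,a\}$ nor $\{c,b\}$. Since $c$ distinguishes $a$ and $b$, the matching $\tau^{ab}$ then crosses both, and it remains to check that $\tau^{ab}$ is not aligned. If $a$ and $b$ lie in different blocks of $T$, then one of these two crossed pairs meets two blocks. If they lie in the same block, then $\tau^{ab}$ and $\tau$ give each block the same image. In both cases $\tau^{ab}\in\mathcal N$, proving the claim.

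A vertex which distinguishes two members of a component of $H$, and lies outside that component, must distinguish the ends of one of its edges. By the claim this is impossible, so every component of $H$ is a module of $T$. Since $\pi$ is not aligned, some component meets two blocks, and must therefore be the whole of $T$. Hence there is a $\tau\in\mathcal N$ for which the set
$$C=\{u\in T_0\mid \tau\text{ crosses }\{v,u\}\}$$
is nonempty.

Suppose, for a contradiction, that $\tau$ and all the matchings $\tau^{vu}$ with $u\in C$ are locally aligned. Since $\tau^{vu}$ sends $u$ to $\tau(v)$, for each $u\in C$ and each $c\in T_0$ outside the block of $T_0$ containing $u$ we have
$$u\to c\iff\tau(v)\to\tau(c).\tag{1}$$
If $C$ met two blocks of $T_0$, then by (1) their union would be a module of $T_0$. This is impossible, because the quotient of $T_0$ is simple. So $C$ lies in a single block $B$ of $T_0$.

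Fix $u\in C$. For $c\in T_0-B$, the pair $\{v,c\}$ is not crossed by $\tau$, so (1) gives
$$v\to c\iff u\to c.$$
It follows that $B\cup\{v\}$ and the other blocks of $T_0$ are proper modules of $T$. Each is therefore contained in a block of $T$. Every pair crossed by $\tau$ lies within one of these modules, because $\tau$ is locally aligned and $C\subseteq B$. Hence $\tau$ is aligned, contradicting $\tau\in\mathcal N$. ∎

**Theorem 4.5** *Let $T$ and $U$ be tournaments with $n\ge3$ vertices, where $T$ is strongly connected. If $\pi:T\to U$ is not aligned and $\sigma:T\to U$ is not opposed, then $\pi\rightsquigarrow\sigma$.*

**Proof:** We use induction on $n$. For $n=3$, let $T$ be the cycle $0\to1\to2\to0$. If $U$ is also a cycle, then $\pi$ reverses every arc and $\sigma$ is an isomorphism. They differ by a transposition, so one step suffices. If $U$ is transitive, describe a matching by listing the preimages of the vertices of $U$ in their transitive order. For each $t$ modulo 3 there are steps
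$$(t,\,t+1,\,t+2)\ \longmapsto\ (t+2,\,t+1,\,t)\ \longmapsto\ (t+1,\,t+2,\,t),$$
and these form a cycle through all six matchings.

Now let $n\ge4$. A strongly connected tournament contains cycles of every length from 3 to $n$ [12], so we can choose $v$ such that $T_0=T-v$ is strongly connected. The inductive hypothesis gives:

$(*)$ if $\lambda(v)=\mu(v)$, where $\lambda$ is not locally aligned and $\mu$ is not locally opposed, then $\lambda\rightsquigarrow\mu$.

The argument has three stages.

**Stage 1:** By Lemma 4.4, $\pi\rightsquigarrow\pi_1$ for some $\pi_1$ which is not locally aligned. By the same lemma and the reversal principle, $\sigma_1\rightsquigarrow\sigma$ for some $\sigma_1$ which is not locally opposed.

**Stage 2:** We show that the image of $v$ can be changed at will. More precisely, let $\lambda$ be a matching which is not locally aligned, let $x=\lambda(v)$, and let $y\neq x$ be another vertex of $U$. We show that $\lambda\rightsquigarrow\lambda'$ for some $\lambda'$ which is not locally aligned and has $\lambda'(v)=y$.

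Since $T$ is strongly connected, $v$ beats some vertex and is beaten by another. We can therefore choose $u$ so that every matching $\tau$ with $\tau(v)=x$ and $\tau(u)=y$ crosses $\{v,u\}$. It is enough to find one such $\tau$ which is not locally opposed and for which $\tau^{vu}$ is not locally aligned. Indeed, $(*)$ then gives $\lambda\rightsquigarrow\tau\rightsquigarrow\tau^{vu}$.

As $\tau$ varies, its restriction runs through all matchings $T_0\to U-x$ with $u\mapsto y$. The restriction of $\tau^{vu}$ runs through all matchings $T_0\to U-y$ with $u\mapsto x$. By Lemma 4.3, each of our two requirements excludes a proportion of at most $1/(n-2)$ of the choices. For $n\ge5$ some choice remains.

For $n=4$ some choice remains unless both $U-x$ and $U-y$ are cycles. A tournament on four vertices contains at most two cyclic triangles, so in that case there is a vertex $z$ with $U-z$ transitive. We then move the image of $v$ from $x$ to $z$, and from $z$ to $y$.

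**Stage 3:** By Stage 2, $\pi_1\rightsquigarrow\pi_2$ for some $\pi_2$ which is not locally aligned and satisfies $\pi_2(v)=\sigma_1(v)$. By $(*)$ we have $\pi_2\rightsquigarrow\sigma_1$, and hence $\pi\rightsquigarrow\sigma$. ∎

## 5 Tournament pairs give sorting networks

We first extend the consequence of Theorem 4.5 that we need to inputs with repeated entries.

**Lemma 5.1** *Let $w$ have strongly connected support $S$, with $|S|\geq3$, and let $x,y\in X(w)$. Then either some network merges $x$ and $y$, or there is an $\alpha\in G_S$ such that, for every block $B$ of $S$ and every wire $i$,*
$$x_i\in B\implies y_i\in\alpha(B).$$

**Proof:** Form a tournament $T$ by replacing each $a\in S$ with a transitive module of $w(a)$ copies of $a$. The projection $T\to S$ commutes with every comparator. By Lemma 3.1(3), $T$ is strongly connected and its blocks are the preimages of the blocks of $S$.

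Lift $x$ and $y$ to arrangements of $T$, and let $\pi:T\to T$ be the matching they define. If $\pi$ is aligned, then Lemma 4.3(1) supplies $\alpha$, which preserves weights because $\pi$ is a bijection. Otherwise Theorem 4.5 shows that $\pi$ can be uncrossed to the identity, which is not opposed. A network carrying out these steps merges the two lifts, and hence merges $x$ and $y$. ∎

**Theorem 5.2** *For every multiset $w$ of vertices of a tournament, the least number of outputs of a network on $w$ is $\rho(w)$. Moreover, a network has exactly this number of outputs whenever no two of its outputs on $w$ can be merged.*

**Proof:** The lower bound follows from Lemma 2.4 and Proposition 3.3. We prove the upper bound by induction on the size of the support $S$, the case $|S|=1$ being trivial. For each block $B$ of $S$, let $w_B$ be the restriction of $w$ to $B$, and let $N_B$ be a network with $\rho(w_B)$ outputs on $w_B$.

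Suppose that $S$ is not strongly connected. Number its blocks in their transitive order. The map taking a vertex to the number of its block carries $\langle f,g\rangle$ to $\langle\min,\max\rangle$. An ordinary sorting network therefore places the entries from each block $B$ on a fixed interval of wires. Applying $N_B$ to that interval, for each $B$, leaves at most $\prod_B\rho(w_B)=\rho(w)$ outputs.

Suppose now that $S$ is strongly connected, and take a network with as few outputs on $w$ as possible. No two of its outputs can be merged. Fix one output $x$, and let $W_B$ be the set of wires on which $x$ has an entry from $B$. By Lemma 5.1, for every output $y$ there is an $\alpha\in G_S$ such that $y$ holds an arrangement of $w_{\alpha(B)}$ on $W_B$, for each $B$.

On each $W_B$, append in succession all the networks $N_{B'}$ with $w(B')=w(B)$. By Lemma 2.4, the outputs belonging to a given $\alpha$ are reduced to at most $\prod_B\rho(w_{\alpha(B)})$ tuples. The total is at most
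$$|G_S|\prod_B\rho(w_B)=\rho(w).$$

Finally, if no two outputs of a network $N$ can be merged, then a network with $\rho(w)$ outputs is injective on $N(X(w))$. So $N$ has at most $\rho(w)$ outputs. ∎

**Theorem 5.3** *For every $m$ there is a network $\Sigma_m$ on $m$ wires, of size $2^{O(m^2)}$, with the following properties for every tournament $D$.*

1. *It has exactly $\rho(w)$ outputs on each multiset $w$ of $m$ elements of $D$.*
2. *Every output $y$ satisfies $y_i=y_{i+1}$ or $y_i\to y_{i+1}$, for all $i<m$.*

*In particular, $\Sigma_m$ is an ordinary sorting network on transitive tournaments.*

**Proof:** For a given $w$, start with the empty network and repeatedly append a shortest network merging two of the current outputs, for as long as this is possible. There are at most $m!$ rounds. Each adds at most $(m!)^2$ comparators, since a shortest merging network never revisits a pair of tuples. By Theorem 5.2, the result has $\rho(w)$ outputs on $w$.

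Up to isomorphism, there are at most $3^{\binom m2}$ multisets of size $m$ in all tournaments together, since each pair of entries gives a win, a loss or a tie. Concatenate the networks for all of them. By Lemma 2.4, the concatenation satisfies (1).

Now append $\binom m2$ copies of the sweep $[1:2],[2:3],\dots,[m-1:m]$. Each exchange made during a sweep reduces by one the number of pairs $i<j$ with $y_j\to y_i$, and a sweep which makes no exchange certifies (2). Hence (2) holds at the end, and (1) is preserved. ∎

In valued constraint satisfaction the domain is fixed, and then much smaller networks exist.

**Theorem 5.4** *Fix a tournament $D$ with $d\ge2$ vertices. For every $m$ there is a network of size $O(m^{d^2-d+1})$ satisfying (1) and (2) of Theorem 5.3 for $D$. It can be constructed in time polynomial in $m$.*

**Proof:** The *table* of two arrangements $x,y$ of the same multiset records, for each $(a,b)\in D^2$, the number of wires $i$ with $(x_i,y_i)=(a,b)$. Comparators preserve its row and column sums, so at most $(m+1)^{(d-1)^2}$ tables can arise from a given pair. The tables obtainable with one further comparator depend only on the current table, and $x=y$ exactly when the table is diagonal. Hence breadth-first search decides in polynomial time whether $x$ and $y$ can be merged. If they can, it finds a merging network of size at most $(m+1)^{(d-1)^2}$.

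We construct networks $N_m$ satisfying (1), together with their images $Y_m=N_m(D^m)$, starting from the empty network $N_1$. There are at most $(m+1)^{d-1}$ multisets of size $m$, so property (1) implies that $|Y_m|\le d!\,(m+1)^{d-1}$.

To obtain $N_m$, first apply $N_{m-1}$ to the first $m-1$ wires. The image is now $Y_{m-1}\times D$, which has $O(m^{d-1})$ elements. While two elements of the current image can be merged, append a shortest network merging them and update the image. Each round makes the image smaller, and when the process stops, (1) holds by Theorem 5.2.

This adds $O(m^{d-1+(d-1)^2})=O(m^{d^2-d})$ comparators to $N_{m-1}$, and summing over $m$ gives the stated bound. Property (2) is obtained by appending $O(m^3)$ comparators as before. ∎

## 6 Examples and applications

**Example 6.1** For the cycle of Example 2.5, $\rho(w)=3$ when all three values occur equally often, and $\rho(w)=1$ otherwise. Hence $\mathrm{Imp}(f,g)$ has a multimorphism $D^m\to D^m$ which is invariant under permutations of its arguments if and only if $3\nmid m$. When one exists, it can be computed by a network of polynomial size. □

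**Example 6.2** The obstruction is not just the automorphism group of the tournament. Replace the vertices of a three-element cycle by two transitive tournaments and one strongly connected tournament, each with four vertices. The resulting tournament $T$ has no non-trivial automorphism, but $\rho(T)=3$. No network can tell its three blocks apart well enough to fix their positions. □

For simple tournaments the two notions of symmetry agree.

**Corollary 6.3** *Let $T$ and $U$ be simple tournaments on $m$ vertices, with arbitrary arrangements $x$ and $y$. Then $T$ and $U$ are isomorphic if and only if*
$$\Sigma_m(x)_i\mapsto\Sigma_m(y)_i$$
*is an isomorphism. Moreover, the proportion of all labelled tournaments on $m$ vertices for which $\Sigma_m$ has a single output tends to 1 as $m\to\infty$.*

**Proof:** For simple $T$ we have $\rho(T)=|\mathrm{Aut}(T)|$. Networks commute with isomorphisms, and $\mathrm{Aut}(T)$ acts freely on arrangements. So the outputs of $\Sigma_m$ on $T$ form a single orbit, which gives the first statement. The second follows because almost all tournaments are simple [6] and have no non-trivial automorphism [12]. ∎

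Independence of the seeding does not limit the influence of a designer who knows the tournament.

**Corollary 6.4** *Let $T$ be a strongly connected tournament with $m\geq3$ vertices and $\rho(T)=1$, and let $z$ be any arrangement of $T$. There is a network which sorts every arrangement of a transitive tournament on $m$ vertices, and maps every arrangement of $T$ to $z$.*

**Proof:** Let $U$ be the transitive tournament on $1,\dots,m$ in the usual order. The unique outputs of $\Sigma_m$ on $T$ and on $U$ define a matching. By Lemma 4.3, no matching into $U$ is aligned or opposed. By Theorem 4.5 we can therefore append comparators which change this matching to $z_i\mapsto i$. Finally, renumber the wires throughout the network so that its unique output on $U$ is $(1,\dots,m)$. Its unique output on $T$ is then $z$. ∎

Our last application is to optimisation. Consider the problem of minimising a sum of terms $\phi(v_1,\dots,v_r)$, where each $\phi\in\mathrm{Imp}(f,g)$. Its **basic linear programming relaxation** has a probability distribution $\mu_v$ on $D$ for each variable $v$. For each term it has a distribution on the tuples of finite cost, whose marginals are $\mu_{v_1},\dots,\mu_{v_r}$. The objective is the total expected cost.

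**Corollary 6.5** *Suppose that all probabilities at a feasible point of the relaxation are multiples of $1/m$, and that $\rho(m\mu_v)=1$ for every variable $v$. Let $s_i(v)$ be the $i$th entry of the unique output of $\Sigma_m$ on $m\mu_v$. Then the average cost of the assignments $s_1,\dots,s_m$ is at most the objective value at that point.*

**Proof:** Represent the distribution for a term by a matrix with $m$ rows. Its $k$th column is an arrangement of $m\mu_{v_k}$. Applying $\Sigma_m$ to the columns therefore turns the rows into the restrictions of $s_1,\dots,s_m$ to that term. By Lemma 2.4 the total cost does not increase. Now sum over the terms. ∎

**Example 6.6** Suppose that the problem has assignments of finite cost, and list them as $t_1,\dots,t_K$. Restrict each $\mu_v$ to the values $t_k(v)$. We show that the restricted relaxation is exact.

Take a rational optimal point, with common denominator $q$. Give it weight $L2^{K+1}q$, add each $t_k$ with weight $2^k$, and normalise. Before normalisation, the weight of a set $B$ of values for $v$ is congruent to $\sum_{k:\,t_k(v)\in B}2^k$ modulo $2^{K+1}$. Distinct blocks thus have distinct weights, and every symmetry number is 1. Applying Corollary 6.5 and letting $L\to\infty$ shows that some assignment attains the optimal value of the relaxation.

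For a fixed finite set of cost functions, the values $t_k(v)$ can be found in polynomial time, as in Stage 1 of [4, Theorem 8.2]. We therefore recover the tractability of symmetric tournament pairs. Exactness can also be deduced from [4] and [9], but the present argument does not pass through submodularity. □

## 7 Conclusion

A symmetric tournament pair can remove all dependence on the order of its inputs except that caused by weight-preserving symmetries of the prime nodes. In this respect, networks built from the pair alone are as powerful as arbitrary multimorphisms of $\mathrm{Imp}(f,g)$.

We do not claim that our bounds on size are tight. For a transitive tournament $O(m\log m)$ comparators suffice [1], and we do not know whether the same is true for every fixed tournament. A polynomial bound for $\Sigma_m$ would, by Corollary 6.3, give circuits of polynomial size for the isomorphism problem for simple tournaments.

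It also remains to determine which rankings can be prescribed for many tournaments simultaneously. For example, can a single network always place on its first wire a vertex which reaches every other vertex by a path of length at most two?

## References

[1] Ajtai, M., Komlós, J. & Szemerédi, E. "Sorting in $c\log n$ parallel steps", *Combinatorica* 3 (1983) pp. 1–19.

[2] Bar-Noy, A. & Naor, J. "Sorting, minimal feedback sets, and Hamilton paths in tournaments", *SIAM Journal on Discrete Mathematics* 3 (1990) pp. 7–20.

[3] Björner, A. & Brenti, F. *Combinatorics of Coxeter Groups*, Springer (2005).

[4] Cohen, D.A., Cooper, M.C. & Jeavons, P.G. "Generalising submodularity and Horn clauses: tractable optimization problems defined by tournament pair multimorphisms", *Theoretical Computer Science* 401 (2008) pp. 36–51.

[5] Defant, C. & Kravitz, N. "Friends and strangers walking on graphs", *Combinatorial Theory* 1 (2021).

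[6] Erdős, P., Fried, E., Hajnal, A. & Milner, E.C. "Some remarks on simple tournaments", *Algebra Universalis* 2 (1972) pp. 238–245.

[7] Fried, L. *On Tournament Design*, undergraduate thesis, Harvard College (2024), arXiv:2405.05281.

[8] Knuth, D.E. *The Art of Computer Programming, Volume 3: Sorting and Searching*, 2nd edn., Addison-Wesley (1998), Section 5.3.4.

[9] Kolmogorov, V., Thapper, J. & Živný, S. "The power of linear programming for general-valued CSPs", *SIAM Journal on Computing* 44 (2015) pp. 1–36.

[10] Kolmogorov, V. & Živný, S. "The complexity of conservative valued CSPs", *Journal of the ACM* 60(2) (2013).

[11] McConnell, R.M. & de Montgolfier, F. "Linear-time modular decomposition of directed graphs", *Discrete Applied Mathematics* 145 (2005) pp. 198–209.

[12] Moon, J.W. *Topics on Tournaments*, Holt, Rinehart and Winston (1968).

[13] Trick, M. "Small binary voting trees", *Proc. 1st International Workshop on Computational Social Choice* (2006).

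[14] Volkov, M.V. "Synchronizing automata and the Černý conjecture", *Proc. LATA 2008*, *LNCS* 5196 (2008) pp. 11–27.

[15] Wilson, R.M. "Graph puzzles, homotopy, and the alternating group", *Journal of Combinatorial Theory, Series B* 16 (1974) pp. 86–96.
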